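\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\word}[1]{\langle #1\rangle}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\lift}[1]{\mathrel{\overline{#1}}}
\newcommand{\pd}[1]{\overline{#1}}
\newcommand{\pone}{\mathtt{I}}
\newcommand{\ptwo}{\mathtt{I\!I}}
\newcommand{\CanFollow}{\mathsf{CanFollow}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\Hub}{\mathrm{Hub}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{A Lower Bound for Probabilistic~Alternating~Simulation by Monotone Flow Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Algorithms for probabilistic simulation compare distributions by computing
maximal flows. When actions may be mixed, as in probabilistic alternating
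simulation, they solve linear programs instead. We prove that flows cannot
efficiently replace these programs in a monotone circuit. The gates of our
circuits test flow feasibility in networks with arbitrary fixed real capacities,
their Boolean wires switch edges on, and there is no negation. We construct game
structures with state space $S$, fewer than $|S|$ actions and only one active
player, in which a single simulation test requires such circuits to have size
$2^{|S|^{\Omega(1)}}$. The test is a linear program of polynomial size, and its
version without mixed actions has flow circuits of polynomial size. To our
knowledge this is the first separation of monotone linear programs from monotone
circuits with flow or bipartite matching gates.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A simulation preorder is usually computed by refinement. One starts from a coarse
relation and deletes a pair $(s,t)$ whenever $t$ fails to answer a move of $s$ up
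to the current relation. The cost of the method depends on this one-step test.
In a transition system the test is a Boolean combination of pairs of successors.
In a probabilistic system it compares two distributions, which is a maximal flow
problem~\cite{BEM00}.

The test changes again when $t$ may answer with a \emph{mixed action}, that is, a
distribution over its actions. Such answers are allowed in simulation with
combined transitions~\cite{SL95} and in probabilistic alternating simulation
(PA-simulation)~\cite{ZP10}. Zhang and Pang~\cite{ZP12} express the test as a
linear program (LP), which they call $\CanFollow$. They remark that the flow method
does not extend to combined transitions, and they attribute the better running
time without such transitions to that method. This leaves open whether a more
elaborate use of flows would do. One could build larger auxiliary networks, choose
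their capacities with care, and let the outcomes of some flow problems determine
the edges of others.

In this paper we show that all such constructions have exponential size, provided
that they use the current relation monotonically. We model them by \emph{flow
circuits}. The inputs of a circuit are the bits of the current relation. Each gate
is a network with fixed real capacities, whose edges are switched on by inputs or
by earlier gates, and it outputs whether a prescribed flow exists. There is no
restriction on depth, on the precision of the capacities, or on the effort spent
in designing the circuit for a given game. Theorem~\ref{thm:main} gives games with
state space $S$ in which one $\CanFollow$ test requires flow circuits of size
$2^{|S|^{\Omega(1)}}$. Only one player has a choice in these games, so the bound
already holds for probabilistic automata. It follows that mixed actions cannot be
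removed by small gadgets that treat the successor states as black boxes
(Corollary~\ref{cor:gadget}).

The result uses no complexity assumption. It is not a lower bound on the running
time of arbitrary algorithms. Since LP is solvable in polynomial time, circuits
with negation decide the test in polynomial size.

\paragraph{Related work.}
The flow-based algorithm of Baier et al.~\cite{BEM00} has been improved in time by
Zhang et al.~\cite{ZHEJ08} and in space by Zhang~\cite{Zhang08}. Combined
transitions are handled by LP in~\cite{CS02,ZHEJ08,ZP12}. We know of no earlier
lower bound that separates the two methods.

The closest results are in circuit complexity. Oliveira and Pudl\'ak~\cite{OP19}
introduce monotone LP gates and show that they are superpolynomially stronger than
monotone Boolean circuits. Bipartite perfect matching witnesses such a gap by
Razborov's bound~\cite{Raz85}, which Cavalar et al.~\cite{CGRSS25} have raised to
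$2^{n^{1/3-o(1)}}$. Matching, however, is computed by a single flow gate.
Sheshadri~\cite{She26} proves an exponential bound for the clique--colouring
problem against monotone circuits with LP gates whose bit length is charged. A
bound that holds for LP gates cannot distinguish them from flow gates. We need an
argument that applies to every flow gate and fails for one small~LP.

Several of our tools are borrowed. The hard instance composes a pigeonhole
principle with an indexing gadget, following Raz and McKenzie~\cite{RM99}, Garg et
al.~\cite{GGKS20} and G\"o\"os et al.~\cite{GKRS19}. The removal of small error
sets is also used in~\cite{GGKS20}. That a large set looks locally simple through
such a gadget is the idea behind the junta theorems of~\cite{CLRS16,GLMWZ16}.
Lemma~\ref{lem:hub} is a standard construction of approximate distance
labels~\cite{Coh97,CKR04,TZ05}. The main new step is the treatment of a flow gate
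in Lemma~\ref{lem:gate}.

\paragraph{Structure of the paper.}
Sect.~\ref{sec:prelim} introduces the simulation test and flow circuits. The hard
games are constructed in Sect.~\ref{sec:instance}. Sect.~\ref{sec:restrict}
analyses a circuit from the viewpoint of one random accepted input, and
Sect.~\ref{sec:lower} derives the lower bound. Sect.~\ref{sec:conclusion} lists
some open questions.

\section{Preliminaries}
\label{sec:prelim}

We write $[m]$ for $\set{1,\dots,m}$, $\dist(S)$ for the set of distributions on a
finite set $S$, and $\pd{s}$ for the distribution concentrated on $s$. For
$f:S\to\mathbb{R}$ and $U\subseteq S$, let $f(U)=\sum_{u\in U}f(u)$.

\begin{definition}
A \emph{probabilistic game structure} (PGS) consists of a finite set $S$ of
labelled states, finite sets $\Act_\pone$ and $\Act_\ptwo$ of actions for two
players, and a transition function
$\delta:S\times\Act_\pone\times\Act_\ptwo\to\dist(S)$.
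\end{definition}

A \emph{mixed action} of a player is a distribution over that player's actions, and
$\delta$ is extended bilinearly to mixed actions. The \emph{lifting} of
$\R\subseteq S\times S$ relates two distributions, written $\Delta\lift{\R}\Theta$,
if some distribution on $\R$ has marginals $\Delta$ and $\Theta$. Such a
distribution is called a \emph{weight function}.

\begin{definition}[\cite{ZP10}]\label{def:sim}
A relation $\R\subseteq S\times S$ is a \emph{PA-simulation} if, for each
$(s,t)\in\R$, the states $s$ and $t$ have the same label and
\[
\forall\pi_1\,\exists\pi_1'\,\forall\pi_2'\,\exists\pi_2:\quad
\delta(s,\pi_1,\pi_2)\lift{\R}\delta(t,\pi_1',\pi_2'),
\]
where $\pi_1,\pi_1'\in\dist(\Act_\pone)$ and $\pi_2,\pi_2'\in\dist(\Act_\ptwo)$.
\end{definition}

Our hard games have $|\Act_\ptwo|=1$, and in that case we omit the action of
player $\ptwo$. For a partial order $\preceq$ on $S$, the test of~\cite{ZP12}, taken
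on the partition into singletons, then reads
\begin{equation}\label{eq:follow}
\CanFollow(\preceq,s,t,a)\iff
\exists\pi\in\dist(\Act_\pone):\ \delta(s,a)\lift{\preceq}\delta(t,\pi).
\end{equation}
All actions will have the same effect at $s$, so that (\ref{eq:follow}) is exactly
the displayed condition of Definition~\ref{def:sim}.\footnote{We therefore do not
need the reduction in~\cite{ZP12} to deterministic actions at $s$. That reduction
is sound when $|\Act_\ptwo|=1$, but can fail under simultaneous moves: a state in
which player $\pone$ surely loses can follow each deterministic action in matching
pennies, but not the uniform one.}
It is an LP in $\pi$ and a weight function $w$. The order enters only through the
constraints $w(u,v)\le[u\preceq v]$, where $[u\preceq v]\in\set{0,1}$ is the truth
value of $u\preceq v$. Thus it is a monotone LP of the kind studied
in~\cite{OP19}.

\subsection*{Flow Circuits}

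It is convenient to describe networks by supplies rather than capacities. Let $V$
be a finite non-empty set and let $b:V\to\mathbb{R}$ satisfy $b(V)=0$. A
\emph{$b$-flow} on a set of directed edges assigns non-negative reals to them so
that outflow minus inflow is $b(v)$ at each $v\in V$. For every $b$-flow $f$ and
every $\varphi:V\to\mathbb{R}$ we have
\begin{equation}\label{eq:pairing}
b\cdot\varphi:=\sum_{v}b(v)\varphi(v)=\sum_{e=(u,v)}f(e)\,(\varphi(u)-\varphi(v)).
\end{equation}

\begin{definition}
A \emph{flow circuit} is a non-empty sequence of gates. A \emph{wire} is an input
bit, the constant $1$, or a gate. A \emph{gate} consists of $V$ and $b$ as above and
a list of directed edges on $V$, each \emph{controlled} by an input bit, the
constant $1$, or an earlier gate. An edge is \emph{open} if its wire has value $1$.
The gate has value $1$ if there is a $b$-flow on its open edges, and $0$ otherwise.
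The last gate is the output. The \emph{size} of the circuit is the total number of
vertices and edges of its gates.
\end{definition}

A circuit \emph{decides} $\CanFollow(\cdot,s,t,a)$ if it outputs the truth value of
(\ref{eq:follow}) on the input bits $[u\preceq v]$, for every partial order
$\preceq$ on $S$.

\begin{example}\label{ex:gates}
Each of the following is a single gate.
\begin{itemize}
\item Conjunction and disjunction: send one unit through edges in series or in
parallel.
\item The test $\Delta\lift{\R}\Theta$: take two copies of $S$ with supplies
$\Delta$ and $-\Theta$, and let the bits of $\R$ control the edges from the first
copy to the second. Uniform distributions give bipartite perfect matching.
\item The test whether a network with fixed capacities has a flow of value
$\theta\ge0$ on its open edges. Give the source supply $\theta$ and the sink supply
$-\theta$. Replace each edge $(u,v)$ of capacity $\kappa$ by a new vertex $z$ of
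supply $-\kappa$, an edge $(u,z)$ controlled by the original wire, and an edge
$(v,z)$ that is always open, and add $\kappa$ to the supply of $v$.
\end{itemize}
In particular, if all four quantifiers of Definition~\ref{def:sim} are restricted
to deterministic actions, its condition has flow circuits of polynomial size.
\end{example}

A gate of value $0$ has a certificate in the form of a cut.

\begin{proposition}[\cite{Gale57}]\label{prop:gale}
A set of edges carries no $b$-flow iff there is $U\subseteq V$ such that $b(U)>0$
and none of the edges leaves $U$.
\end{proposition}

We also need the hypercontractive inequality.

\begin{proposition}[\cite{Bon70,OD14}]\label{prop:bonami}
Let $Q$ be a real multilinear polynomial of degree at most $d$ in independent
uniform $\pm1$ variables, and let $q\ge2$. Then
$\|Q\|_q\le(q-1)^{d/2}\|Q\|_2$.
\end{proposition}

\section{Encoding Pigeonholes in Probabilistic Game Structures}
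\label{sec:instance}

Let $n$ be a power of two and $m=n^{100}$. Take a set $P$ of $2n$ \emph{pigeons} and
a disjoint set $H$ of $n$ \emph{holes}, and call the elements of $I=P\cup H$
\emph{indices}. Put $\Gamma_i=H$ for $i\in P$ and $\Gamma_i=P$ for $i\in H$. Every
index will have $m$ copies, and a mixed action will be used to choose among them.

The PGS $\G_n$ has the states $s$, $t$, $\star$, and $\word{i,j,v}$ for $i\in I$,
$j\in[m]$ and $v\in\Gamma_i$. Thus $|S|=4n^2m+3$. Player $\ptwo$ has one action, and
$\Act_\pone=I\times[m]$. With $p$ ranging over $P$ and $h$ over $H$, define
\[
\nu=n\cdot\pd{\star}+\sum_{p,j,h}\pd{\word{p,j,h}},\qquad
\nu_{p,j}=\sum_{h}\pd{\word{p,j,h}},\qquad
\nu_{h,j}=\pd{\star}+\sum_{p}\pd{\word{h,j,p}}.
\]
These measures have total masses $M=2n^2m+n$, $n$ and $2n+1$. Every action leads
from $s$ to $\nu/M$. Action $(i,j)$ leads from $t$ to $\nu_{i,j}$ divided by its
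mass. The labels and the transitions of the other states do not affect
(\ref{eq:follow}), and may be chosen freely. We abbreviate
$\CanFollow(\preceq,s,t,a)$ to $\CanFollow(\preceq)$.

We use two families of inputs.
\begin{itemize}
\item A \emph{selector} is a vector $x\in[m]^I$. The relation $\preceq_x$ consists
of the identity and the pairs $(\word{p,x_p,h},\word{h,x_h,p})$ for all $p$ and $h$.
\item A \emph{table} $y$ has an entry $y_{i,j}\in\Gamma_i$ for each
$(i,j)\in I\times[m]$. The relation $\preceq_y$ consists of the identity and all
pairs $(\word{p,j,h},\word{h,j',p})$, except those with $y_{p,j}=h$ and
$y_{h,j'}\ne p$.
\end{itemize}
Both are partial orders, because every strict pair goes from a pigeon state to a
hole state.

\begin{lemma}\label{lem:instance}
$\CanFollow(\preceq_x)$ is true for every selector $x$, and $\CanFollow(\preceq_y)$
is false for every table $y$.
\end{lemma}
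\begin{proof}
The distributions $\delta(t,\pi)$ are exactly the $\nu'/M$, where
$\nu'=\sum c_{i,j}\nu_{i,j}$ has coefficients $c_{i,j}\ge0$ and total mass $M$.

Given $x$, let $c_{p,j}=1$ for $j\ne x_p$, let $c_{h,x_h}=1$, and let all other
coefficients be $0$. Then $\nu'$ is obtained from $\nu$ by moving one unit from
$\word{p,x_p,h}$ to $\word{h,x_h,p}$ for each $p$ and $h$. This gives a weight
function.

Given $y$, suppose that $\nu/M\lift{\preceq_y}\nu'/M$. As $\star$ is related only to
itself, $\sum_{h,j}c_{h,j}=n$. Comparing total masses gives
$\sum_{p,j}c_{p,j}=2nm-2n$. The set $U=\set{\word{i,j,v}\mid y_{i,j}=v}$ is upward
closed under $\preceq_y$, so $\nu(U)\le\nu'(U)$. But $\nu(U)=2nm$, whereas
$\nu_{i,j}(U)=1$ for all $i,j$ and hence $\nu'(U)=2nm-n$. \qed
\end{proof}

These inputs do occur as simulation preorders. Let $E=S\setminus\set{s,t}$ and let
$\preceq$ be any partial order on $E$. Give the states of $E$ a common label. For
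each $u\in E$ add an absorbing state $o_u$ with a label of its own, and let the
actions at $v\in E$ lead to exactly the $\pd{o_u}$ with $u\preceq v$. The largest
simulation on $E$, with or without mixed actions, is then $\preceq$.

\section{Restricting a Circuit to a Random Selector}
\label{sec:restrict}

From now on $n$ is sufficiently large and $k=\lfloor n^{1/4}\rfloor$. We assume,
towards a contradiction, that some flow circuit of size $N\le2^k$ outputs $1$ on
every $\preceq_x$ and $0$ on every $\preceq_y$. Selectors are drawn uniformly, and
$\mu$ is the uniform distribution on tables. We will fix a selector and define
when a set of tables is \emph{null} for it. We then show, gate by gate, that a wire
which accepts the selector rejects only a null set.

For a wire $g$ of the circuit, let $Z_g$ be the set of tables $y$ such that $g$ has
value $0$ on $\preceq_y$. If $g$ is a gate, choose for each $y\in Z_g$ a cut $U_g(y)$
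by Proposition~\ref{prop:gale}, and put $U_g(y)=\emptyset$ for $y\notin Z_g$. For
vertices $u,v$ of $g$, let
\[
Z_{g,u,v}=\set{y\mid u\in U_g(y),\ v\notin U_g(y)}.
\]
There are at most $2N^2$ sets $Z_g$ and $Z_{g,u,v}$ altogether.

We first discard a few tables. A \emph{cell} is a set of tables obtained by fixing
at most $5k$ entries. Let $Y$ initially contain all tables. As long as one of the
sets $Z$ above and a cell $C$ satisfy $0<\mu(Y\cap Z\cap C)<2^{-n}$, remove
$Z\cap C$ from $Y$. Each pair $(Z,C)$ is used at most once, so the measure removed
is at most $2N^2(6n^2m+1)^{5k}2^{-n}<1$. Hence the final set $Y$ is not empty. Put
$W_g=Y\cap Z_g$ and $W_{g,u,v}=Y\cap Z_{g,u,v}$, and let $\W$ be the family of these
sets. It does not depend on any selector, it contains $Y$ as the set of the output
gate, and
\begin{equation}\label{eq:clean}
W\cap C=\emptyset\quad\text{or}\quad\mu(W\cap C)\ge2^{-n}
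\qquad\text{for all $W\in\W$ and all cells $C$.}
\end{equation}

An \emph{assignment} is a partial function $\sigma$ on $I$ with
$\sigma(i)\in\Gamma_i$, and $|\sigma|$ is the size of its domain. The letter
$\alpha$ always denotes a total assignment. Given a selector $x$, define
\[
C_x(\sigma)=\set{y\mid y_{i,x_i}=\sigma(i)\text{ for all }i\in\dom(\sigma)},
\qquad W[\sigma]=\mu(W\mid C_x(\sigma)).
\]
The number $W[\sigma]$ depends on $x$ only through its restriction
$x_{\dom(\sigma)}$, and it is the average of $W[\alpha]$ over all
$\alpha\supseteq\sigma$. Let
\[
\dev(W,\sigma)=\max_{\alpha\supseteq\sigma}
\left|\frac{W[\alpha]}{W[\sigma]}-1\right|,
\]
with $\dev(W,\sigma)=0$ if $W[\sigma]=0$. We call $\sigma$ \emph{flat} for $W$ if
$\dev(W,\sigma)\le1/n$. The next two lemmas show that flat assignments are easy to
reach.

\begin{definition}
Let $T\subseteq I$. A function $X\ge0$ of the selector is \emph{$T$-negligible} if
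$X\le\sum_J\omega_J$, where $J$ ranges over the non-empty subsets of $I\setminus T$,
each $\omega_J\ge0$ depends only on $x_{T\cup J}$, and
$\Ex[\omega_J\mid x_T]\le n^{-44|J|}$ for every $x_T$.
\end{definition}

\begin{lemma}\label{lem:fourier}
Let $|T|\le5k$, and let $X$ be a linear combination of functions $\dev(W,\sigma)$
with $W\in\W$ and $\dom(\sigma)=T$. If the coefficients are non-negative, depend only
on $x_T$, and sum to at most $n^3$, then $X$ is $T$-negligible.
\end{lemma}
\begin{proof}
Fix $x_T$ and consider one term $\dev(W,\sigma)$. If $W[\sigma]=0$, take
$\omega_J=0$. Otherwise $W[\sigma]\ge2^{-n}$ by (\ref{eq:clean}). We work with the
uniform distribution on $C_x(\sigma)$, under which $f=\mathbf{1}_W/W[\sigma]$ has
mean $1$.

Identify each $\Gamma_i$ with a vector space over $\mathbb{F}_2$. For a non-empty
$J\subseteq I\setminus T$, a tuple $\chi=(\chi_i)_{i\in J}$ of non-trivial
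characters, and $j\in[m]^J$, put
\[
\chi_j(y)=\prod_{i\in J}\chi_i(y_{i,j_i}),\qquad \hat f(\chi,j)=\Ex_y[f\chi_j].
\]
For $\alpha\supseteq\sigma$, Fourier inversion in the entries $y_{i,x_i}$ with
$i\notin T$ gives
\[
\frac{W[\alpha]}{W[\sigma]}
=1+\sum_J\sum_\chi\hat f(\chi,x_J)\prod_{i\in J}\chi_i(\alpha(i)).
\]
So $\dev(W,\sigma)\le\sum_J\omega_J$ for $\omega_J=\sum_\chi|\hat f(\chi,x_J)|$.

Fix $J$ and $\chi$, and let $Q=\sum_j\hat f(\chi,j)\chi_j$. This is a multilinear
polynomial of degree at most $|J|$ in the independent uniform signs
$\chi_i(y_{i,l})$, for $i\in J$ and $l\in[m]$. We have
$\|f\|_{n/(n-1)}=W[\sigma]^{-1/n}\le2$. By H\"older's inequality and
Proposition~\ref{prop:bonami},
\[
\|Q\|_2^2=\sum_j\hat f(\chi,j)^2=\Ex_y[fQ]\le2\|Q\|_n\le2n^{|J|/2}\|Q\|_2 .
\]
By Cauchy--Schwarz, the average of $|\hat f(\chi,j)|$ over $j$ is at most
$2(n/m)^{|J|/2}$. There are at most $(2n)^{|J|}$ tuples $\chi$, so
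$\Ex[\omega_J\mid x_T]\le2(2n^{-48.5})^{|J|}$. Now take the given combination of
these functions $\omega_J$, and use $2n^3(2n^{-48.5})^{|J|}\le n^{-44|J|}$. \qed
\end{proof}

A \emph{pattern} is a partial function $\sigma$ on $I$ with $|\sigma|\le5k$ and
$\sigma(i)\in\Gamma_i\cup\set{?}$, where $?$ is a new symbol.

\begin{lemma}\label{lem:escape}
For each pattern $\sigma$ let $X_\sigma$ be $\dom(\sigma)$-negligible, and call
$\sigma$ \emph{active} at $x$ if $X_\sigma(x)\ge1$. For all but a fraction $n^{-k}$
of the selectors $x$, one can choose for each active $\sigma$ a non-empty set
$J(\sigma)\subseteq I\setminus\dom(\sigma)$ with the following property. If
$\sigma_1\subseteq\dots\subseteq\sigma_\ell$ are active and
$J(\sigma_i)\subseteq\dom(\sigma_{i+1})$ for all $i<\ell$, then
$\sum_{i=1}^\ell|J(\sigma_i)|\le k$.
\end{lemma}
\begin{proof}
Write $X_\sigma\le\sum_J\omega_{\sigma,J}$. Since
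\begin{equation}\label{eq:sum}
\sum_{\emptyset\ne J\subseteq I}(6n)^{-|J|}\le e^{1/2}-1<1,
\end{equation}
every active $\sigma$ has a set $J$ with $\omega_{\sigma,J}\ge(6n)^{-|J|}$. Let
$J(\sigma)$ be such a set. For fixed $\sigma$ and $J$, this inequality is an event
determined by $x_{\dom(\sigma)\cup J}$. By Markov's inequality its probability,
given $x_{\dom(\sigma)}$, is at most $n^{-42|J|}$.

Fix patterns $\sigma_1\subsetneq\dots\subsetneq\sigma_\ell$ and non-empty sets
$J_i\subseteq I\setminus\dom(\sigma_i)$ with $J_i\subseteq\dom(\sigma_{i+1})$ for
$i<\ell$. The events for the first $i-1$ pairs are determined by
$x_{\dom(\sigma_i)}$. So all $\ell$ events hold with probability at most
$n^{-42\sum|J_i|}$. Summing over the choices of sets with $\sum|J_i|>k$ gives at
most
\[
n^{-21k}\Big(\sum_{J\ne\emptyset}n^{-21|J|}\Big)^\ell\le n^{-21k}.
\]
A strictly increasing chain of patterns is determined by its last member, its
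length, and the step at which each index enters the domain. There are thus at most
$(3n(2n+1)+1)^{5k}(5k+1)^{5k+1}\le n^{20k}$ chains, and a union bound completes the
proof. \qed
\end{proof}

For each $W\in\W$ we apply Lemma~\ref{lem:escape} to the following family:
$X_\sigma$ is $n^2$ times the average of $\dev(W,\tau)$ over the assignments $\tau$
obtained from $\sigma$ by replacing every $?$ by a value. It is negligible by
Lemma~\ref{lem:fourier}. An inactive pattern without $?$ is flat for $W$. For any
inactive pattern, all but a fraction $1/n$ of these $\tau$ are flat. Call $x$
\emph{regular} if the conclusion of Lemma~\ref{lem:escape} holds for every
$W\in\W$. At most a fraction $2N^2n^{-k}$ of the selectors are not regular.

A \emph{matching} is an assignment $\sigma$ with $\sigma(\sigma(i))=i$ for all
$i\in\dom(\sigma)$. A matching with $|\sigma|<2n$ leaves a hole and a pigeon free. It
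can therefore be extended to a matching that covers any given index, by adding at
most two indices.

\begin{lemma}\label{lem:tree}
Let $x$ be regular and $W\in\W$. Every matching $\sigma$ with $|\sigma|\le n$
extends to a matching of size at most $|\sigma|+2k$ which contains an assignment
$\tau$ that is flat for $W$ and has $|\tau|\le k$.
\end{lemma}
\begin{proof}
Start with $\tau=\emptyset$. While $\tau$ is active, extend the current matching to
cover $J(\tau)$, and extend $\tau$ to $J(\tau)$ by the values of that matching. By
Lemma~\ref{lem:escape}, the sets $J(\tau)$ used have total size at most $k$. So the
process ends, within the stated sizes, at an inactive $\tau$. \qed
\end{proof}

No total assignment is a matching, but Lemma~\ref{lem:tree} allows us to estimate
$W[\alpha]$ from above as if $\alpha$ were one.

\begin{definition}
Let $x$ be regular, $W\in\W$, and $\sigma$ a matching with $|\sigma|\le4k$. Define
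$\rho_\sigma(W)$ as the maximum of $W[\tau]$ over the assignments $\tau$ such that
$|\tau|\le k$, $\tau$ is flat for $W$, and some matching contains both $\sigma$ and
$\tau$. We call $W$ \emph{null} if $\rho_\emptyset(W)=0$.
\end{definition}

The maximum is over a non-empty set by Lemma~\ref{lem:tree}, and clearly
$\rho_\sigma(W)\le\rho_\emptyset(W)$.

\begin{lemma}\label{lem:rho}
Let $x$ be regular, $\sigma$ a matching with $|\sigma|\le4k$, and $W,W_1,W_2\in\W$.
\begin{enumerate}
\item[(a)] Some matching $\sigma'\supseteq\sigma$ with $|\sigma'|\le|\sigma|+2k$
satisfies $W[\alpha]\ge(1-\frac1n)\rho_\sigma(W)$ for all $\alpha\supseteq\sigma'$.
\item[(b)] $\rho_\sigma(W)\le2(1+\dev(W,\sigma))\,W[\sigma]$.
\item[(c)] If $W\subseteq W_1\cup W_2$, then
$\rho_\sigma(W)\le\frac{n+1}{n-1}(\rho_\sigma(W_1)+\rho_\sigma(W_2))$.
\item[(d)] $W[\alpha]\le2\rho_\sigma(W)$ for all but a fraction $7k^2/n$ of the
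$\alpha\supseteq\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let $\tau$ attain the maximum and take the smallest matching containing
$\sigma$ and $\tau$. Part (b) follows from (a), because
$W[\alpha]\le(1+\dev(W,\sigma))W[\sigma]$ for all $\alpha\supseteq\sigma$.

For the other parts we use a direct consequence of Lemma~\ref{lem:tree}.
\begin{itemize}
\item[$(*)$] Every matching $\sigma'\supseteq\sigma$ with $|\sigma'|\le n$ extends
to a matching $\sigma''$ with $|\sigma''|\le|\sigma'|+2k$ such that
$W[\alpha]\le(1+\frac1n)\rho_\sigma(W)$ for all $\alpha\supseteq\sigma''$.
\end{itemize}
For (c), take $\sigma'$ from (a) and extend it by $(*)$, first for $W_1$ and then for
$W_2$. Now apply $W[\alpha]\le W_1[\alpha]+W_2[\alpha]$ to any total extension
$\alpha$ of the result.

For (d), start with the pattern $\sigma$. While the current pattern is active for
$W$, extend it by giving the value $?$ to the indices of its set $J(\cdot)$. By
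Lemma~\ref{lem:escape} this ends at an inactive pattern, after adding a set $T$ of at
most $k$ indices. Draw $\alpha\supseteq\sigma$ uniformly, and let $\tau$ be its
restriction to $\dom(\sigma)\cup T$. Then $\tau$ is flat except with probability at
most $1/n$. The values $\alpha(i)$ for $i\in T$ are distinct and lie outside
$\dom(\sigma)\cup T$, except with probability at most $6k^2/n$. Suppose that both
events hold. Then $\tau$ extends to a matching of size at most $6k$, so $(*)$ gives
a total $\alpha'\supseteq\tau$ with $W[\alpha']\le(1+\frac1n)\rho_\sigma(W)$. By
flatness, $W[\alpha]\le\frac{n+1}{n-1}W[\alpha']\le2\rho_\sigma(W)$. \qed
\end{proof}

\section{A Lower Bound for Flow Circuits}
\label{sec:lower}

To show that a gate has no flow on $\preceq_x$, it suffices by (\ref{eq:pairing})
to find a potential $\varphi$ with $b\cdot\varphi>0$ that does not decrease along
any open edge. The average of the cuts $U_g(y)$ has the first property but may lack
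the second. We will perturb it so that the defect is confined to a small set of
vertices, and repair it there. Since the supplies are arbitrary, the original
margin may be arbitrarily small. We therefore measure both the gain from the
perturbation and the loss from the repair against the cost of a cheapest $b$-flow.

The following lemma lets us pass from pairs of vertices to single vertices.

\begin{lemma}\label{lem:hub}
Let $D$ be a pseudometric on a set $V$ with $|V|\le2^k$, and let
$\beta\in\dist(V)$. There are sets $\Hub(v)\subseteq V$ with
$\sum_v\beta(v)|\Hub(v)|\le4(k+1)^2$ such that for all $u,v\in V$, some
$z\in\Hub(u)\cap\Hub(v)$ satisfies $D(u,z)+D(z,v)\le4k\,D(u,v)$.
\end{lemma}
\begin{proof}
Order $V$ at random. Call $z$ a hub of $v$ if it is the first point of some closed
ball $B(v,R)$. If the points are listed by distance from $v$, the $j$th one is a hub
with probability at most $1/j$. So $v$ has at most $k+1$ hubs in expectation.

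Fix $u,v$ and let $R=D(u,v)$. As $|V|\le2^k$, there is $j\in\set{0,\dots,k-1}$ with
$|B(u,(2j+2)R)|\le2|B(u,2jR)|$. We have
\[
B(u,2jR)\subseteq B(v,(2j+1)R)\subseteq B(u,(2j+2)R).
\]
With probability at least $1/2$, the first point $z$ of the largest ball lies in the
smallest. It is then a hub of both $u$ and $v$, and
$D(u,z)+D(z,v)\le(4j+1)R\le4kR$.

Let $\Hub(v)$ collect the hubs of $v$ in $2k+2$ independent orders. The probability
that some pair has no suitable common hub is at most $1/4$. By Markov's inequality,
the size bound fails with probability at most $1/2$. \qed
\end{proof}

\begin{lemma}\label{lem:gate}
For each gate $g$, the following holds for all but a fraction $n^{-k}$ of the
selectors $x$. Suppose that $x$ is regular, $g$ has value $1$ on $\preceq_x$, and
$W_{g'}$ is null for every wire $g'$ controlling an edge of $g$ that is open on
$\preceq_x$. Then $W_g$ is null.
\end{lemma}
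\begin{proof}
Let $g$ have vertices $V$ and supplies $b$, and write $W_{uv}$ for $W_{g,u,v}$. We
have $W_{vv}=\emptyset$ and
\begin{equation}\label{eq:triangle}
W_{uv}\subseteq W_{uz}\cup W_{zv}\qquad\text{for all }u,v,z\in V.
\end{equation}

\smallskip\noindent\emph{Step 1: a potential with a margin.}
Consider a matching $\sigma$ with $|\sigma|\le4k$ and a value of $x_{\dom(\sigma)}$
for which $W_g[\sigma]>0$. All objects in this step are chosen as functions of
$\sigma$ and $x_{\dom(\sigma)}$ only. Put
\begin{gather*}
d(u,v)=W_{uv}[\sigma],\qquad D(u,v)=d(u,v)+d(v,u),\\
\psi(v)=\mu\big(\set{y\in Y\mid v\in U_g(y)}\ \big|\ C_x(\sigma)\big).
\end{gather*}
By (\ref{eq:triangle}), $D$ is a pseudometric. Moreover,
$\psi(u)-\psi(v)=d(u,v)-d(v,u)$. Since $b(U_g(y))$ is never negative and is positive
on $W_g$, we have $b\cdot\psi>0$.

Let $F$ be a $b$-flow on the complete directed graph on $V$ that minimises the cost
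$L=\sum_{u,v}F(u,v)D(u,v)$. By (\ref{eq:pairing}), $L\ge b\cdot\psi>0$. By LP
duality there is $r:V\to\mathbb{R}$ with $b\cdot r=L$ and $r(u)-r(v)\le D(u,v)$ for
all $u,v$. The potential $c=\psi+r/2$ satisfies
\begin{equation}\label{eq:c}
b\cdot c>\tfrac12L,\qquad
c(u)-c(v)\le2d(u,v)-\tfrac12D(u,v)\le\tfrac32D(u,v).
\end{equation}
Let $\lambda(u,v)=F(u,v)D(u,v)/L$, which is a distribution on pairs, and let $\beta$
be the average of its two marginals. Choose hubs for $D$ and $\beta$ by
Lemma~\ref{lem:hub}.

\smallskip\noindent\emph{Step 2: choosing the matching.}
In the situation of Step~1, define $X_\sigma$ by
\[
\frac{X_\sigma}{n^2}=\sum_{u,v}\lambda(u,v)\dev(W_{vu},\sigma)
+\sum_v\beta(v)\sum_{z\in\Hub(v)}\big(\dev(W_{vz},\sigma)+\dev(W_{zv},\sigma)\big).
\]
In all other cases put $X_\sigma=0$. The coefficients in $X_\sigma$ sum to at most
$n^2(1+8(k+1)^2)\le n^3$, so Lemma~\ref{lem:fourier} applies. We exclude the
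selectors that are exceptional for this family in Lemma~\ref{lem:escape}.

Let $x$ be one of the remaining selectors that satisfies the hypotheses, and suppose
that $W_g$ is not null. Lemma~\ref{lem:rho}(a) gives a matching $\sigma_1$ with
$|\sigma_1|\le2k$ such that $W_g[\alpha]>0$ for all $\alpha\supseteq\sigma_1$. Hence
$W_g[\sigma]>0$ for every assignment $\sigma\supseteq\sigma_1$. While $\sigma_i$ is
active, extend it to a matching $\sigma_{i+1}$ that covers $J(\sigma_i)$, adding at
most $2|J(\sigma_i)|$ indices. By Lemma~\ref{lem:escape} we reach a matching
$\sigma$ with $|\sigma|\le4k$, $W_g[\sigma]>0$ and $X_\sigma<1$. Fix this $\sigma$
and its objects from Step~1, and write $\rho(u,v)$ for $\rho_\sigma(W_{uv})$.

Call $v$ \emph{good} if $\dev(W_{vz},\sigma)\le1$ and $\dev(W_{zv},\sigma)\le1$ for
all $z\in\Hub(v)$. Let $\mathcal{B}$ be the set of pairs in which at least one vertex
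is not good. As $X_\sigma<1$, the vertices that are not good have $\beta$-mass at
most $n^{-2}$. In particular good vertices exist, and
\begin{equation}\label{eq:bad}
\lambda(\mathcal{B})\le2n^{-2},\qquad
\sum_{u,v}\lambda(u,v)\dev(W_{vu},\sigma)\le n^{-2}.
\end{equation}

\smallskip\noindent\emph{Step 3: the potential on good vertices.}
Let $u,v$ be good, and let $z$ be their common hub from Lemma~\ref{lem:hub}. By
(\ref{eq:triangle}), every $\alpha\supseteq\sigma$ satisfies
\[
W_{uv}[\alpha]\le W_{uz}[\alpha]+W_{zv}[\alpha]\le2d(u,z)+2d(z,v)\le8k\,D(u,v).
\]
Since $d(u,v)$ is the average of $W_{uv}[\alpha]$, Lemma~\ref{lem:rho}(d) gives
\[
d(u,v)\le2\rho(u,v)+\frac{56k^3}{n}D(u,v)\le2\rho(u,v)+\tfrac14D(u,v).
\]
Together with (\ref{eq:c}), this yields $c(u)-c(v)\le4\rho(u,v)$.

\smallskip\noindent\emph{Step 4: repairing the potential.}
Let $\rho^*(u,v)$ be the shortest-path distance in the complete directed graph with
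edge lengths $\rho$. A shortest path can be taken to have at most $2^k$ edges.
Halving it recursively, and using (\ref{eq:triangle}) and Lemma~\ref{lem:rho}(c), we
get $\rho\le(\frac{n+1}{n-1})^k\rho^*\le2\rho^*$. Hence $c(u)-c(v)\le8\rho^*(u,v)$
for good $u,v$. As in McShane's extension theorem~\cite{McS34}, define
\[
\varphi(v)=\max\set{c(u)-8\rho^*(u,v)\mid u\text{ is good}}.
\]
Then $\varphi=c$ on the good vertices. By the triangle inequality for $\rho^*$,
\begin{equation}\label{eq:phi}
\varphi(u)-\varphi(v)\le8\rho^*(u,v)\le8\rho(u,v)\qquad\text{for all }u,v\in V.
\end{equation}

We now evaluate $b\cdot(c-\varphi)$ by (\ref{eq:pairing}) with the flow $F$. Only
pairs in $\mathcal{B}$ contribute. For such a pair, (\ref{eq:c}), (\ref{eq:phi}) and
Lemma~\ref{lem:rho}(b) give
\begin{align*}
(c(u)-c(v))+(\varphi(v)-\varphi(u))&\le\tfrac32D(u,v)+8\rho(v,u)\\
&\le\big(18+16\,\dev(W_{vu},\sigma)\big)D(u,v).
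\end{align*}
By (\ref{eq:bad}), $b\cdot(c-\varphi)\le52L/n^2<L/2$. So $b\cdot\varphi>0$ by
(\ref{eq:c}).

\smallskip\noindent\emph{Step 5: the contradiction.}
Let $(u,v)$ be an edge of $g$ that is open on $\preceq_x$, and let $g'$ control it.
For $y\in W_{uv}$ the edge leaves $U_g(y)$, so it is not open on $\preceq_y$. Thus
$W_{uv}\subseteq W_{g'}$. As $W_{g'}$ is null, Lemma~\ref{lem:rho}(c) with
$W_1=W_2=W_{g'}$ gives $\rho(u,v)=0$. Hence $\varphi(u)\le\varphi(v)$ by
(\ref{eq:phi}). Since $g$ has value $1$ on $\preceq_x$, these edges carry a $b$-flow,
and (\ref{eq:pairing}) gives $b\cdot\varphi\le0$. This contradicts Step~4. \qed
\end{proof}

Step~4 is where flows differ from linear programs. The repaired potential respects
inequalities between two vertices, and the edges of a network impose nothing else.
A certificate for the failure of (\ref{eq:follow}) must also bound one weighted sum
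for every action at $t$, and the repair need not preserve all these sums.

\begin{theorem}\label{thm:main}
For every sufficiently large power of two $n$, every flow circuit that decides
$\CanFollow(\cdot,s,t,a)$ in $\G_n$ has size greater than
$2^{\lfloor n^{1/4}\rfloor}$. In terms of the number of states, the size is
$2^{\Omega(|S|^{1/408})}$. The bound holds even if the circuit has to be correct only
on the orders $\preceq_x$ and $\preceq_y$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:instance}, a circuit of size $N\le2^k$ would satisfy the assumption
of Sect.~\ref{sec:restrict}. By Lemma~\ref{lem:fourier} and (\ref{eq:sum}), the
expectation of $\dev(Y,\emptyset)$ is at most $n^{-3}$. So the empty assignment is
flat for $Y$ except with probability at most $n^{-2}$. Since
$n^{-2}+(2N^2+N)n^{-k}<1$, there is a regular selector $x$ for which $\emptyset$ is
flat for $Y$ and which is not exceptional in Lemma~\ref{lem:gate} for any gate.

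We show by induction that $W_g$ is null for every wire $g$ that has value $1$ on
$\preceq_x$. If $g$ is the constant $1$ or a bit $[u\preceq u]$, then
$W_g=\emptyset$. Any other input bit of value $1$ is
$[\word{p,x_p,h}\preceq\word{h,x_h,p}]$ for some $p$ and $h$. In that case
$W_g[\alpha]>0$ implies $\alpha(p)=h$ and $\alpha(h)\ne p$. If $W_g$ were not null,
Lemma~\ref{lem:rho}(a) would give a matching of size at most $2k$ all of whose total
extensions have this property. But that matching extends to one that covers $p$, and
no total extension of the latter has the property. For gates, the induction step is
Lemma~\ref{lem:gate}.

The output gate has value $1$ on $\preceq_x$, so $Y$ is null. On the other hand,
$\emptyset$ is flat for $Y$, so $\rho_\emptyset(Y)\ge\mu(Y)>0$. This is a
contradiction. The bound in terms of states follows from $|S|=4n^{102}+3$. \qed
\end{proof}

\paragraph{Eliminating mixed actions.}
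Another way to reuse a flow-based algorithm would be to replace $s$ and $t$ by larger
systems in which deterministic actions suffice. Recall that
$E=S\setminus\set{s,t}$ contains all successors of $s$ and $t$. A \emph{gadget} for
$\G_n$ is a PGS, possibly with cycles and two active players, whose state space $S'$
contains $E$ and two states $s',t'\notin E$. Given a partial order $\preceq$ on $E$,
let $\R_\preceq$ be the largest relation that consists of $\preceq$ and of pairs of
states outside $E$, such that each of the latter pairs satisfies
Definition~\ref{def:sim} with deterministic actions only. The gadget is
\emph{correct} if, for every $\preceq$, we have $(s',t')\in\R_\preceq$ iff
$\CanFollow(\preceq)$. It may depend on $\G_n$ in any way, but not on $\preceq$.

\begin{corollary}\label{cor:gadget}
Every correct gadget for $\G_n$ has $2^{\Omega(n^{1/4})}$ states and actions in
total.
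\end{corollary}
\begin{proof}
Start from $\preceq$ together with all equally labelled pairs outside $E$, and
repeatedly delete those pairs outside $E$ that fail the condition. This reaches
$\R_\preceq$ within $|S'|^2$ rounds. Let $A$ be the number of joint actions of the
gadget. By Example~\ref{ex:gates}, testing one pair in one round takes a flow circuit
of size $O(A^2|S'|^2)$. So a correct gadget yields a flow circuit of size
$O(A^2|S'|^6)$ for $\CanFollow$, and Theorem~\ref{thm:main} applies. \qed
\end{proof}

\paragraph{Remark.}
Flows do suffice when there are few actions and the probabilities have small
denominators. Let $|\Act_\ptwo|=1$ and $|\Act_\pone|=\ell$, and let all probabilities
be multiples of $1/q$. By Proposition~\ref{prop:gale}, a mixed action $\pi$ satisfies
(\ref{eq:follow}) iff
$\sum_{a'}\pi(a')\,(\delta(t,a')(U)-\delta(s,a)(U))\ge0$ for every upward closed set
$U$. After scaling, these constraints and the constraints $\pi(a')\ge0$ have
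coefficients in $\set{-q,\dots,q}$. If there is a solution, then there is one
determined by $\ell-1$ tight constraints and $\sum_{a'}\pi(a')=1$. Hence the test is
a disjunction of at most $(2q+1)^{\ell(\ell-1)}$ lifting gates, chosen independently
of $\preceq$. The probabilities in $\G_n$ have a common denominator polynomial in
$|S|$, so a growing number of actions is necessary for examples of this kind.

\section{Conclusion}
\label{sec:conclusion}

We have shown that the one-step test of PA-simulation needs monotone flow circuits of
size $2^{|S|^{\Omega(1)}}$, already for probabilistic automata and for gates with
arbitrary fixed real capacities. Within this model, the move from flows to linear
programming in~\cite{ZP12} cannot be avoided. We have not tried to optimise the
exponent. Our proof leaves open whether the bound extends to circuits with
real-valued wires, in which flow values become capacities of later gates. It also
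leaves open whether a bounded number of actions is already hard when probabilities
are written in binary.

\end{document}
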